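# Steiner tree relaxations of nearly linear size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multicommodity flow relaxation of the Steiner problem with $r$ terminals uses $r-1$ commodities, and merging them into one can lower its value by a factor of $r-1$. We ask how many commodities a strong relaxation needs if the formulation may be drawn at random, without knowledge of the edge weights. For undirected networks and every fixed $\varepsilon>0$, we give a random formulation with $O(\log^2 r)$ commodities. Every outcome is a correct integer formulation. For any weights fixed in advance, its linear relaxation reaches $1-\varepsilon$ times the multicommodity bound with probability at least $0.99$. Adding common-flow variables gives a formulation of size $|E|(\log r)^{O(1)}$ with the same guarantee relative to the stronger hypergraphic bound. The constants, and the exponent in the second result, depend on $\varepsilon$.

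*Keywords:* Steiner problem; Relaxation; Aggregation; Random formulation

## 1. Introduction

In the Steiner problem in networks, one looks for a cheapest tree containing $r$ given terminals of a weighted graph $(V,E)$. Polzin and Vahdati Daneshmand [13] ordered the classical relaxations of this problem by their optimal values. In their hierarchy, the two relaxations of size $\Theta(|E|)$ can be arbitrarily bad, while every relaxation that stays within a constant factor of the optimum has size at least of order $r|E|$. The aim of this paper is to find out whether a good bound has to cost this factor $r$.

As in [13], the weights may enter only the objective function. However, we allow the constraints to be drawn at random. They must be correct for every outcome, so chance affects only the quality of the bound. We show that, for any fixed accuracy $\varepsilon$ and any weights chosen independently of the draw, the factor $r$ can then be replaced by a power of $\log r$. With $O(\log^2 r)$ commodities one is likely to come within a factor $1-\varepsilon$ of the multicommodity bound, even with flow-balance constraints (Theorem 7). The common-flow idea of [13], applied to these few commodities, does the same for the hypergraphic bound (Theorem 10).

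We know of no earlier formulation of nearly linear size with a constant-factor guarantee on general graphs. Trading size against strength is the subject of approximate extended formulations [17] and of partial aggregation [6]. The usual approximation of the hypergraphic relaxation, based on [2], has a variable for each set of up to $2^{\lceil 1/\varepsilon\rceil}$ terminals. The hierarchies in [4,12] extend common flows to larger sets of terminals, and are larger than the multicommodity formulation. Even for spanning trees of $K_n$, an exact description of the polytope needs nearly $n^3$ inequalities [11].

Several of our tools are borrowed. Sampling at geometric rates to isolate one element of an unknown set goes back to [16]. Certifying many isolating cuts with few flows is the idea behind the cut algorithms of [1,9]. Those algorithms adapt to given capacities, whereas we need fixed linear constraints that hold for all trees. To obtain them we use the tree decomposition of Borchers and Du [2].

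The results are asymptotic. Their constants are large, and computational performance is not studied here.

### 1.1. Definitions

Let $G=(V,E,c)$ be a connected undirected network with $c>0$ and terminal set $R$, where $r=|R|\ge2$. We fix a root $z_1\in R$ and put $R_1=R\setminus\{z_1\}$. The arc set $A$ contains both orientations of each edge, with the weight of that edge. The reverse of $a=[u,v]$ is $\bar a=[v,u]$.

The sets of arcs entering and leaving $W\subseteq V$ are $\delta^-(W)$ and $\delta^+(W)$. For $y\in\mathbb R^A$, we write $y(B)=\sum_{a\in B}y_a$ and $\partial y(v)=y(\delta^-(v))-y(\delta^+(v))$. A *Steiner cut* is a set $W\subseteq V\setminus\{z_1\}$ that meets $R$. A *Steiner arborescence* is an arborescence with root $z_1$ that contains $R$ and has only terminals as leaves. Its minimum weight is OPT. We put $s^+=\max\{s,0\}$.

A program $P$ with binary arc variables $x$ is *valid* if the incidence vector of every Steiner arborescence extends to a feasible solution, and the support of every feasible $x$ contains a Steiner arborescence. Its relaxation $LP$ arises by replacing $x\in\{0,1\}^A$ with $x\ge0$, and has optimal value $v(LP)$. Validity implies $v(LP)\le\mathrm{OPT}$. The *size* of a program is its total number of variables, constraints and nonzero coefficients.

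## 2. Known relaxations

In this section, we recall the relaxations that serve for comparison.

### 2.1. Cut and flow relaxations

The directed cut relaxation $LP_C$ minimizes $c\cdot x$ subject to $x\ge0$ and $x(\delta^-(W))\ge1$ for all Steiner cuts $W$. The multicommodity flow relaxation $LP_F$ asks for a unit flow $y^t\le x$ from $z_1$ to each $t\in R_1$. Adding the flow-balance constraints

$$x(\delta^-(v))\le x(\delta^+(v))\qquad(v\in V\setminus R)\tag{1.1}$$

gives $LP_{F+FB}$. The aggregated formulation $P_{F^{++}}$ has a single flow $y^0$:

$$\partial y^0(v)=1\quad(v\in R_1),\qquad \partial y^0(v)=0\quad(v\in V\setminus R),\tag{1.2}$$

$$0\le y^0_a\le(r-1)x_a\qquad(a\in A).\tag{1.3}$$

**Lemma 1.** *$LP_C$ and $LP_F$ admit the same vectors $x$. $LP_{F+FB}$ is strictly stronger than both. The worst-case ratio $v(LP_F)/v(LP_{F^{++}})$ is $r-1$* (see [13,19]).

Simply dividing the terminals into a few groups, at random or otherwise, does not help.

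**Example 1.** Join each $t\in R_1$ to $z_1$ by a path $z_1,v_t,t$ with weights $1$ and $\gamma$, where $\gamma$ is tiny. Divide $R_1$ into $k$ groups and write the analogue of (1.2) and (1.3) for each group. Setting $x=1$ on $[v_t,t]$ and $x=1/s$ on $[z_1,v_t]$, where $s$ is the size of the group of $t$, is feasible. Its cost is $k+(r-1)\gamma$, while $\mathrm{OPT}>r-1$.

### 2.2. The hypergraphic relaxation

For $K\subseteq R$ with $|K|\ge2$, let $\operatorname{st}(K)$ be the minimum weight of a tree containing $K$.

$$\boxed{LP_H}\qquad\sum_K\operatorname{st}(K)\,\xi_K\to\min,$$

$$\sum_K(|K|-1)\,\xi_K=r-1,\qquad \xi\ge0,\tag{2.1}$$

$$\sum_K(|K\cap U|-1)^+\xi_K\le|U|-1\qquad(\emptyset\ne U\subseteq R).\tag{2.2}$$

Equivalent forms are given in [3,14]. The program is often stated for trees in which all terminals are leaves. Our version becomes that one when each terminal is moved to the end of a new pendant edge of weight zero.

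**Lemma 2.** *$v(LP_F)\le v(LP_H)$* [14], *and $\mathrm{OPT}\le\ln4\cdot v(LP_H)$* [5].

We need the following form of the dual. It is essentially the description by gainless trees in [7]; we include a proof. For a partition $\pi_\tau$ of $R$, let $n_\tau(F)$ denote the number of its classes that meet $F$.

**Lemma 3.** *There are partitions $\pi_\tau$ of $R$ $(\tau>0)$, which get coarser as $\tau$ grows and eventually equal $\{R\}$, such that*

$$\int_0^\infty(|\pi_\tau|-1)\,d\tau\ge v(LP_H),\qquad \int_0^\infty(n_\tau(F)-1)\,d\tau\le c(F)$$

*for every connected subgraph $F$ containing a terminal.*

**Proof.** The dual has variables $H\in\mathbb R$ and $\omega_U\ge0$. With
$$\Lambda(K)=H(|K|-1)-\sum_U\omega_U(|K\cap U|-1)^+,$$
it maximizes $\Lambda(R)$ subject to $\Lambda(K)\le\operatorname{st}(K)$. The optimum is positive, so $H>0$ in an optimal solution.

Among the optimal solutions with given values of $H$ and $\sum\omega_U$, take one maximizing $\sum\omega_U|U|^2$. Its support is laminar. Otherwise we could move equal weight from two intersecting, incomparable sets to their union and intersection. This preserves $\Lambda(R)$, increases no $\Lambda(K)$ by supermodularity, and increases $\sum\omega_U|U|^2$.

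For real $\tau\le H$, let $\pi_\tau$ consist of the maximal sets $U$ in the support with $\sum_{U'\supseteq U}\omega_{U'}>H-\tau$, and of singletons for the remaining terminals. For $\tau>H$, put $\pi_\tau=\{R\}$. Each $U$ in the support is such a maximal set during an interval of length $\omega_U$. Hence, for $K\neq\emptyset$,
$$\Lambda(K)=\int_0^H(n_\tau(K)-1)\,d\tau-\int_{-\infty}^0(|K|-n_\tau(K))\,d\tau .$$
Taking $K=R$ gives the first claim. For the second, let $K$ contain one terminal of $F$ from each class of $\pi_0$ that meets $F$. The last integral then vanishes, $n_\tau(K)=n_\tau(F)$ for $\tau\ge0$, and $\Lambda(K)\le c(F)$. □

## 3. Sampled commodities

In this section, we define the commodities used by both new formulations and show how to route them in an arbitrary Steiner arborescence. The parameters are an integer $g\ge3$ and a failure probability $\beta\in(0,1)$.

### 3.1. Samples and colourings

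Put $w=\lceil6\ln(g/\beta)\rceil$. For each $i=0,\dots,\lceil\log_2r\rceil$, draw $w$ subsets of $R_1$, including each terminal with probability $2^{-i}$. All choices are independent. Call these samples $S_1,\dots,S_L$. A set $U\subseteq R_1$ is *isolated* if $|U\cap S_\ell|=1$ for some $\ell$.

**Lemma 4.** *Fix a finite family of nonempty subsets of $R_1$ with nonnegative weights. With probability at least $1-\beta$, its isolated members carry at least a fraction $1-1/g$ of the total weight.*

**Proof.** Given $U$, choose $p=2^{-i}$ with $1/2<p|U|\le1$. A sample of rate $p$ meets $U$ exactly once with probability $|U|p(1-p)^{|U|-1}\ge1/(2\mathrm e)>1/6$. So $U$ fails to be isolated with probability at most $\exp(-w/6)\le\beta/g$. Now apply Markov's inequality to the weight of the members that fail. □

Next put $q=g2^{g+1}$ and $M=\lceil6q\ln r\rceil$. Fix colourings $\chi_1,\dots,\chi_M:R_1\to\{1,\dots,q\}$ such that any two terminals receive the same colour in at most $2M/q$ of them. Uniformly random colourings violate this for a given pair with probability at most $\exp(-M/(3q))\le r^{-2}$, by the Chernoff bound. Suitable colourings can therefore be found by drawing and checking.

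A *commodity* is a triple $j=(\mu,\ell,\kappa)$ consisting of the index of a colouring, the index of a sample and a colour. Its *sinks* and *sources* are
$$Z_j=\{t\in S_\ell\mid\chi_\mu(t)=\kappa\},\qquad Q_j=(S_\ell\setminus Z_j)\cup\{z_1\}.$$
We write $j(\mu,\ell,t)=(\mu,\ell,\chi_\mu(t))$, and $J_\mu$ for the set of commodities with first component $\mu$. The number of commodities is
$$MLq=2^{O(g)}\log^2r\,\log(2/\beta).$$

The reason for these definitions is the following observation. If $z_1\notin W$ and $W\cap S_\ell=\{t\}$, then
$$W\cap Q_{j(\mu,\ell,t)}=\emptyset\qquad\text{for every }\mu.\tag{3}$$

### 3.2. Routing in a tree

**Lemma 5.** *Let $T$ be a Steiner arborescence, and let the samples be arbitrary. For each shift $i\in\{1,\dots,g\}$ and each commodity $j$, there is a set $Z_j^i\subseteq Z_j$ of served sinks. Each $t\in Z_j^i$ has two directed, possibly trivial, paths in $T$ with a common first vertex: a main path ending in $t$ and a feeder path ending in $Q_j$. They satisfy:*

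(a) *For fixed $i$ and $j$, the main paths are arc-disjoint.*

(b) *For fixed $j$, the feeder paths of all shifts together are arc-disjoint.*

(c) *For each $\ell$ and $t\in S_\ell$, we have $t\in Z^i_{j(\mu,\ell,t)}$ for at least a fraction $1-2/g$ of the pairs $(i,\mu)$.*

**Proof.** Fix $\ell$ with $S_\ell\ne\emptyset$. We turn $T$ into a binary tree $T'$. Attach a new leaf to each $t\in S_\ell$, identified with $t$, and put a new *top* node above $z_1$. Delete all nodes from which no new leaf can be reached. Replace nodes with more than two children by binary trees, and suppress all nodes with one child except the top.

The nodes of $T'$ correspond to vertices of $T$, with the top corresponding to $z_1$. The arcs of $T'$ correspond to arc-disjoint, possibly trivial, directed paths of $T$. So it suffices to find the paths in $T'$.

Call a node with two children a *fork*. From a fork $u$, go once to the right child and then always to the left child, ending in a leaf $\rho(u)$. These paths are arc-disjoint. In particular, different forks have different leaves $\rho(u)$. For the top, put $\rho=z_1$ and use the trivial path.

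For shift $i$, mark the top and all forks whose depth is congruent to $i$ modulo $g$. Let $\alpha_i(t)$ be the lowest marked ancestor of the leaf $t$. It lies at most $g$ levels above $t$, so at most $2^g$ leaves share a value of $\alpha_i$.

Declare $t\in Z_j$ served if no other member of $Z_j$ has the same value of $\alpha_i$, and $\rho(\alpha_i(t))\in Q_j$. Its main and feeder paths lead from $\alpha_i(t)$ to $t$ and to $\rho(\alpha_i(t))$, respectively.

Any arc of a main path determines the first node of that path, namely the lowest marked node at or above its tail. This proves (a). A fork is marked for only one shift, and then starts at most one feeder path of commodity $j$. This proves (b).

For (c), note that $\rho(\alpha_i(t))=t$ holds for at most one shift. For every other shift, $t$ is served as soon as its colour differs from those of at most $2^g$ specified other terminals. This fails for at most a fraction $2^g\cdot2/q=1/g$ of the colourings. □

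## 4. A formulation with few commodities

In this section, we present the sampled flow formulation and compare it with the multicommodity formulation.

### 4.1. The sampled flow formulation

$$\boxed{P_S}\qquad c\cdot x\to\min,\qquad x\in\{0,1\}^A,\qquad\text{(1.1)–(1.3)},$$

$$0\le y^j_a\le x_a+\tfrac1g\,x_{\bar a}\qquad(\text{all }j;\ a\in A),\tag{4.1}$$

$$\partial y^j(v)\ge0\qquad(\text{all }j;\ v\in V\setminus Q_j),\tag{4.2}$$

$$\frac1M\sum_{\mu=1}^M\partial y^{j(\mu,\ell,t)}(t)\ge1-\frac2g\qquad(1\le\ell\le L;\ t\in S_\ell).\tag{4.3}$$

A commodity may have many sinks, yet (4.1) contains no large coefficient. This is possible because sinks are supplied by other sampled terminals, and because (4.3) prescribes the demands only on average.

**Lemma 6.** *$P_S$ is valid for every choice of the samples.*

**Proof.** By (1.2) and (1.3), the support of a feasible $x$ contains a Steiner arborescence. Conversely, the incidence vector of a Steiner arborescence satisfies (1.1)–(1.3) with the obvious $y^0$. For each shift $i$ and each $t\in Z_j^i$, send $1/g$ units of commodity $j$ backwards along the feeder path and then along the main path. Parts (a) and (b) of Lemma 5 give (4.1). All flow starts in $Q_j$, which gives (4.2). Part (c) gives (4.3). □

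### 4.2. Comparing $LP_S$ with the flow relaxations

**Theorem 7.** *Let $0<\varepsilon<1$ and $g=\lceil5/\varepsilon\rceil$. Then $P_S$ has size $2^{O(1/\varepsilon)}|E|\log^2r\,\log(2/\beta)$. For any edge weights fixed independently of the samples, with probability at least $1-\beta$,*
$$v(LP_S)\ge(1-\varepsilon)\,v(LP_{F+FB}).$$

**Proof.** Each commodity contributes $O(|E|)$ to the size.

By Lemma 1 and duality, there are weights $\omega_W\ge0$ on the Steiner cuts with sum $v(LP_{F+FB})$, and numbers $p_v\ge0$ vanishing on $R$, such that
$$\sum_{W:\,a\in\delta^-(W)}\omega_W\le c_a+p_v-p_u\qquad(a=[u,v]\in A).\tag{5}$$
These do not depend on the samples. By Lemma 4, with probability at least $1-\beta$, the cuts for which $W\cap R$ is isolated have total weight at least $(1-1/g)v(LP_{F+FB})$. Assume this, and let $(x,y)$ be feasible for $LP_S$.

Suppose $W\cap S_\ell=\{t\}$, and let $j=j(\mu,\ell,t)$. By (3), (4.2) and (4.1),
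$$\partial y^j(t)\le\sum_{v\in W}\partial y^j(v)\le y^j(\delta^-(W))\le x(\delta^-(W))+\tfrac1g\,x(\delta^+(W)).$$
Averaging over $\mu$ and using (4.3) shows that the right-hand side is at least $1-2/g$.

From (5) and (1.1), we get $\sum_W\omega_Wx(\delta^-(W))\le c\cdot x$. Adding (5) for $a$ and $\bar a$ shows that its left-hand side never exceeds $2c_a$. Therefore $\sum_W\omega_Wx(\delta^+(W))\le2\,c\cdot x$. Altogether,
$$\left(1+\tfrac2g\right)c\cdot x\ge\left(1-\tfrac2g\right)\left(1-\tfrac1g\right)v(LP_{F+FB}),$$
and so $c\cdot x\ge(1-5/g)\,v(LP_{F+FB})$. □

## 5. Common flows and the hypergraphic bound

In this section, we add variables for the common flow of up to $d$ sampled commodities. We prove that a value of $d$ depending only on $\varepsilon$ suffices to approximate $LP_H$.

### 5.1. The sampled common-flow formulation

A set function $\varphi$ is *admissible* if it is nonnegative and $\varphi(C)+\varphi(C')\le\varphi(C\cup C')$ for all disjoint $C,C'$. Such a function is monotone and vanishes at $\emptyset$. We put
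$$\lambda_j(\varphi)=\max_C\,\bigl(\varphi(C\cup\{j\})-\varphi(C)\bigr).$$
A set function is *$d$-local* if there is a set $D$ with $|D|\le d$ such that $\varphi(C)=\varphi(C\cap D)$ for all $C$.

For each arc $a$, each $\mu$ and each $B\subseteq J_\mu$ with $1\le|B|\le d$, we introduce a variable $y_a^B$ for the flow common to the commodities in $B$. We set $y_a^\emptyset=x_a$. Every function on the subsets of $J_\mu$ has a unique expansion $\varphi(C)=\sum_{B\subseteq C}\hat\varphi(B)$. If $\varphi$ is $d$-local, then $\hat\varphi(B)=0$ for $|B|>d$, and we define
$$y_a[\varphi]=\sum_B\hat\varphi(B)\,y_a^B .$$
This is the linearization of [15]. It is linear in $\varphi$, and $y_a[1]=x_a$.

The variables $s_v^j$ and $e_v^j$ give the amounts of commodity $j$ that start and end at $v$. A separate feeder flow $f^j$ supplies the starting points. In (6.1) and (6.2), $\mu$ is arbitrary and $\varphi$ is a function on the subsets of $J_\mu$.

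$$\boxed{P_{S^d}}\qquad c\cdot x\to\min,\qquad x\in\{0,1\}^A,\qquad s,e\ge0,\qquad\text{(1.1)–(1.3)},$$

$$y_a[\varphi]\ge0\qquad(a\in A;\ \varphi\ge0,\ d\text{-local}),\tag{6.1}$$

$$\begin{gathered}\sum_{a\in\delta^+(v)}y_a[\varphi]+\sum_{j\in J_\mu}\varphi(\{j\})\,e_v^j\le\sum_{a\in\delta^-(v)}y_a[\varphi]+\sum_{j\in J_\mu}\lambda_j(\varphi)\,s_v^j\\(v\in V;\ \varphi\text{ admissible},\ d\text{-local}),\end{gathered}\tag{6.2}$$

$$0\le f_a^j\le\tfrac1g\,x_{\bar a}\qquad(\text{all }j;\ a\in A),\tag{6.3}$$

$$\partial f^j(v)\ge s_v^j\qquad(\text{all }j;\ v\in V\setminus Q_j),\tag{6.4}$$

$$\frac1M\sum_{\mu=1}^Me_t^{j(\mu,\ell,t)}\ge1-\frac2g\qquad(1\le\ell\le L;\ t\in S_\ell).\tag{6.5}$$

For $d=2$, (6.1) gives the arc constraints of the common-flow formulation in [13]. If $\varphi(C)$ indicates that $C$ contains two given commodities, (6.2) says that their common flow cannot increase at a vertex where neither starts.

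For a given set $D$, finitely many constraints suffice. In (6.1), take the $2^{|D|}$ functions that indicate a particular value of $C\cap D$. In (6.2), since $s\ge0$, we may allow any coefficients $\lambda_j\ge\lambda_j(\varphi)$ for $j\in D$; the terms with $j\notin D$ vanish. The pairs $(\varphi,\lambda)$ then form a pointed polyhedral cone depending only on $|D|$, and its extreme rays suffice. Hence, for fixed $d$ and $g$, the size of $P_{S^d}$ is $O(|E|ML^d)$.

**Lemma 8.** *$P_{S^d}$ is valid for every choice of the samples.*

**Proof.** As in Lemma 6, we only have to extend the incidence vector $x$ of a Steiner arborescence $T$. Fix a shift $i$ and an index $\mu$. Let $C_a\subseteq J_\mu$ be the set of commodities with a main path through $a$. Put $y_a^B=x_a$ if $B\subseteq C_a$, and $y_a^B=0$ otherwise. Then $y_a[\varphi]=x_a\varphi(C_a)$, which gives (6.1).

Let $s_v^j$ and $e_v^j$ count the main paths of $j$ that start and end at $v$. To check (6.2), list the sets $C_a$ for the arcs of $T$ leaving $v$, together with $e_v^j$ copies of each $\{j\}$. Delete $s_v^j$ occurrences of each $j$ from this list. Each deletion lowers the sum of the $\varphi$-values by at most $\lambda_j(\varphi)$. By Lemma 5(a), the remaining sets are disjoint. Their union is $C_a$ for the arc $a$ of $T$ entering $v$, or is empty if there is no such arc. Admissibility now gives (6.2).

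Finally, average these solutions over the shifts, and let $f^j$ send $1/g$ units backwards along each feeder path of $j$. Then (6.4) holds by construction, and Lemma 5(b) and (c) give (6.3) and (6.5). □

### 5.2. Local potentials

To derive a bound from (6.2), we need a local admissible function at each vertex, changing slowly along the edges. We first construct such functions for one scale of distances.

We regard each edge as a segment whose length is its weight. For a finite family $I$ of subsets of $R$, called *items*, let $I(F)$ be the set of items that meet $F$. Repeated subsets count as different items.

**Lemma 9.** *For integers $N\ge3$ and $h\ge1$, there is an integer $m=m(N,h)\geq 1$ with the following property. Let $\eta=1/N$ and $\sigma>0$. Suppose that every terminal lies in exactly $h$ items, and that*
$$c(F)\ge\sigma\,(|I(F)|-h)\tag{7}$$
*for every connected subgraph $F$. Then there are admissible $m$-local functions $\Phi_v$ $(v\in V)$ on the subsets of $I$ such that:*

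(a) *$\Phi_t(P)=\sigma(|I(t)\cap P|-4\eta)^+$ for every terminal $t$.*

(b) *For every edge $(u,v)$, $\|\Phi_u-\Phi_v\|_\infty$ is at most $\frac{1+\eta}{1-2\eta}$ times the length of the part of the edge whose distance from $R$ lies in $[\sigma/(2N),\,hN\sigma]$.*

**Proof.** By scaling, assume $\sigma=1$. We define the functions for all points $v$ of the network. An interior point of an edge is treated as a vertex by subdividing the edge, which preserves (7).

(I) *Gains.* For a set $B$ of blocked items, let
$$\Gamma_v(B)=\max\{\,|I(F)\setminus B|-(1+\eta)c(F)\mid F\text{ connected},\ v\in F\,\}.$$
This is nonnegative, nonincreasing in $B$, and $(1+\eta)$-Lipschitz in $v$. By (7), a maximizer $F$ satisfies $0\le\Gamma_v(B)\le h-\eta c(F)$. Hence
$$\Gamma_v\le h,\qquad c(F)\le hN,\qquad|I(F)|\le k:=h(N+1).$$
In particular, $\Gamma_v=0$ at distance more than $hN$ from $R$. If $F$ contains a terminal $t$, then (7) gives $|I(F)\setminus I(t)|\le c(F)$. Thus $\Gamma_t(B)=|I(t)\setminus B|$.

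For $n=0,\dots,hN$, put
$$\Psi_v^n(P)=\min\{\,\Gamma_v(B)\mid B\cap P=\emptyset,\ |B|\le nk(k+1)\,\},$$
and let $\Psi_v$ be the average of $\Psi_v^1,\dots,\Psi_v^{hN}$. These functions take values in $[0,h]$, are monotone in $P$, and are $(1+\eta)$-Lipschitz in $v$. At a terminal, $\Psi_t(P)=|I(t)\cap P|$.

(II) *Locality.* We use a bounded search tree, as for representative families [10]. Fix $v$, put $b=hNk(k+1)$, and choose a maximizer $F_B$ for every $B$. Let $\mathcal B$ be the smallest family with the following two properties: it contains $\emptyset$; and if it contains $B$ with $|B|<b$, it contains $B\cup\{U\}$ for every $U\in I(F_B)\setminus B$. The union $Y$ of its members has at most $k+\dots+k^b\le m:=k^{b+1}$ elements.

Given $B$ with $|B|\le b$, let $B'$ be a maximal member of $\mathcal B$ contained in $B$. No item of $I(F_{B'})\setminus B'$ lies in $B$, so $\Gamma_v(B)\ge\Gamma_v(B')$. As $B'\subseteq B\cap Y\subseteq B$, it follows that $\Gamma_v(B)=\Gamma_v(B\cap Y)$. The minima defining $\Psi_v^n$ can therefore be restricted to $B\subseteq Y$. Hence $\Psi_v(P)$ depends only on $P\cap Y$.

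(III) *Approximate superadditivity.* We claim that, for disjoint $P,P'$ and $n<hN$,
$$\Psi_v^{n+1}(P)+\Psi_v^{n+1}(P')\le\Psi_v^n(P\cup P').\tag{8}$$
Let $B$ attain the right-hand side. Starting with $B_1=B$, define for $i=1,\dots,k+1$
$$F_i=F_{B_i},\qquad X_i=I(F_i)\setminus B_i,\qquad B_{i+1}=B_i\cup(X_i\setminus P).$$
Each of $B_1,\dots,B_{k+1}$ avoids $P$ and has at most $|B|+k^2$ elements. Therefore
$$|X_i|-(1+\eta)c(F_i)\ge\Psi_v^{n+1}(P).$$
Moreover, the sets $X_i\setminus P$ are pairwise disjoint.

The set $B'=B\cup\bigcup_i(X_i\cap P)$ avoids $P'$ and has at most $|B|+k(k+1)$ elements. With $F'=F_{B'}$ and $X'=I(F')\setminus B'$, we get
$$|X'|-(1+\eta)c(F')\ge\Psi_v^{n+1}(P').$$
Since $|X'|\le k$, it misses $X_i\setminus P$ for some $i$. It also misses $X_i\cap P\subseteq B'$. So $X_i$ and $X'$ are disjoint, and both avoid $B$. Using the connected subgraph $F_i\cup F'$ in the definition of $\Gamma_v(B)$ proves (8).

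Averaging (8) over $n=0,\dots,hN-1$ and using $0\le\Psi_v^n\le h$ gives
$$\Psi_v(P)+\Psi_v(P')\le\Psi_v(P\cup P')+\eta.\tag{9}$$

(IV) *Rounding.* Let $\psi$ be the continuous function that equals $n$ on $[n-\eta,n+\eta]$ for each integer $n$ and is linear in between. It is nondecreasing with slope at most $1/(1-2\eta)$, and it changes its argument by at most $\eta$. Put
$$\Phi_v(P)=\bigl(\psi(\Psi_v(P))-4\eta\bigr)^+ .$$
This function is $m$-local and satisfies (a). By (9), $\psi\circ\Psi_v$ is superadditive up to an error of $4\eta$. So $\Phi_v(P)+\Phi_v(P')\le\Phi_v(P\cup P')$ if both terms on the left are positive. If one of them is zero, the inequality follows from monotonicity. Thus $\Phi_v$ is admissible.

For each $P$, the map $v\mapsto\Phi_v(P)$ is $\frac{1+\eta}{1-2\eta}$-Lipschitz. It vanishes at distance more than $hN$ from $R$. Within distance $\eta/2$ of a terminal $t$ it is constant, because there $\Psi_v(P)$ is within $\eta$ of the integer $\Psi_t(P)$. Integrating along an edge gives (b). □

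### 5.3. Comparing $LP_{S^d}$ with $LP_H$

**Theorem 10.** *For every $0<\varepsilon<1$, there are $d$ and $g$, depending only on $\varepsilon$, such that the following holds. The size of $P_{S^d}$ is $O_\varepsilon\bigl(|E|\log^{d+1}r\,\log^d(2/\beta)\bigr)$. For any edge weights fixed independently of the samples, with probability at least $1-\beta$,*
$$v(LP_{S^d})\ge(1-\varepsilon)\,v(LP_H).$$

**Proof.** Put
$$N=\lceil14/\varepsilon\rceil,\quad\eta=1/N,\quad h=N^{3(N-1)},\quad m=m(N,h),\quad d=2m,\quad g=dN.$$
The size was determined in Section 5.1.

(I) *Separating the scales.* We use a shifting argument; a similar one appears in [8]. Take the partitions from Lemma 3, and cut $(0,\infty)$ into the intervals $[N^{3i},N^{3(i+1)})$, $i\in\mathbb Z$. Some residue class of $i$ modulo $N$ carries at most a fraction $\eta$ of $\int_0^\infty(|\pi_\tau|-1)\,d\tau$. Deleting it leaves intervals $[\sigma,h\sigma)$, where consecutive values of $\sigma$ have ratio $N^3h$. Keep finitely many of them that together carry at least a fraction $1-2\eta$ of the integral.

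For each retained $\sigma$, let $I_\sigma$ consist of the classes of $\pi_\sigma,\pi_{2\sigma},\dots,\pi_{h\sigma}$, with repetitions. Every terminal lies in $h$ items. Condition (7) is trivial if $F$ has no terminal. Otherwise, since $n_\tau(F)$ is nonincreasing in $\tau$,
$$c(F)\ge\int_0^{h\sigma}(n_\tau(F)-1)\,d\tau\ge\sigma\sum_{i=1}^h(n_{i\sigma}(F)-1)=\sigma(|I_\sigma(F)|-h).$$
So Lemma 9 provides functions $\Phi_v^\sigma$. For $a=[u,v]$, put $\Delta_a^\sigma=\|\Phi_u^\sigma-\Phi_v^\sigma\|_\infty$. The intervals $[\sigma/(2N),hN\sigma]$ are pairwise disjoint, so Lemma 9(b) gives
$$\sum_\sigma\Delta_a^\sigma\le\frac{1+\eta}{1-2\eta}\,c_a.\tag{10}$$

Give weight $\sigma$ to each item of $I_\sigma$ that avoids $z_1$. These items have total weight
$$\sigma\sum_{i=1}^h(|\pi_{i\sigma}|-1)\ge\int_\sigma^{h\sigma}(|\pi_\tau|-1)\,d\tau .$$
Nothing so far depends on the samples. Let $I_\sigma^*$ be the set of isolated items among those avoiding $z_1$. By Lemma 4, with probability at least $1-\beta$,
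$$\sum_\sigma\sigma|I_\sigma^*|\ge(1-\eta)(1-2\eta)\,v(LP_H).\tag{11}$$
Assume (11). For each $U\in I_\sigma^*$, fix $\ell_U$ and $t_U$ with $U\cap S_{\ell_U}=\{t_U\}$.

(II) *One scale and one colouring.* Consider any feasible solution of $LP_{S^d}$, and fix $\sigma$ and $\mu$. Assign to $U\in I_\sigma^*$ the commodity $j_U=j(\mu,\ell_U,t_U)$. For $C\subseteq J_\mu$, define
$$\varphi_v(C)=\Phi_v^\sigma\bigl(\{U\in I_\sigma^*\mid j_U\in C\}\bigr).$$
Each $\varphi_v$ is admissible and $m$-local. Summing (6.2) over all vertices, with $\varphi=\varphi_v$ at $v$, yields
$$\sum_{v,j}\varphi_v(\{j\})\,e_v^j\le\sum_{a=[u,v]}y_a[\varphi_v-\varphi_u]+\sum_{v,j}\lambda_j(\varphi_v)\,s_v^j.\tag{12}$$
We estimate the three sums in turn.

By Lemma 9(a), $\varphi_t(\{j\})$ is at least $(1-4\eta)\sigma$ times the number of items with $t_U=t$ and $j_U=j$. So the left-hand side is at least
$$(1-4\eta)\,\sigma\sum_{U\in I_\sigma^*}e_{t_U}^{j_U}.$$

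For $a=[u,v]$, the function $\Delta_a^\sigma-\varphi_v+\varphi_u$ is nonnegative and $d$-local. By (6.1), the first sum on the right is at most $\sum_a\Delta_a^\sigma x_a$.

For the last sum, consider a source $v\in Q_j$. It is a terminal, and by (3) it lies in no item with $j_U=j$. Lemma 9(a) therefore gives $\lambda_j(\varphi_v)=0$. Using (6.4) at all other vertices, we obtain
$$\sum_v\lambda_j(\varphi_v)s_v^j\le\sum_v\lambda_j(\varphi_v)\,\partial f^j(v)=\sum_{a=[u,v]}f_a^j\bigl(\lambda_j(\varphi_v)-\lambda_j(\varphi_u)\bigr).$$
On a given arc, the last difference is at most $2\Delta_a^\sigma$, and it is nonzero for at most $d$ commodities. By (6.3) and $\Delta_a^\sigma=\Delta_{\bar a}^\sigma$, the last sum in (12) is thus at most
$$\frac{2d}{g}\sum_a\Delta_a^\sigma x_a=2\eta\sum_a\Delta_a^\sigma x_a .$$

(III) *Summation.* Insert these estimates into (12) and average over $\mu$. By (6.5) and $1/g\le\eta$,
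$$(1-4\eta)(1-2\eta)\,\sigma|I_\sigma^*|\le(1+2\eta)\sum_a\Delta_a^\sigma x_a .$$
Summing over $\sigma$ and using (10) and (11), we conclude that
$$c\cdot x\ge\frac{(1-\eta)(1-2\eta)^3(1-4\eta)}{(1+\eta)(1+2\eta)}\,v(LP_H)\ge(1-14\eta)\,v(LP_H).\qquad\square$$

Taking $\beta=1/r$ and using Lemmas 2 and 8 gives the following.

**Corollary 10.1.** *For every fixed $0<\varepsilon<1$, there is a random formulation of size $|E|(\log r)^{O_\varepsilon(1)}$, as $r\to\infty$, whose constraints do not depend on the weights and which is always valid. For any edge weights fixed in advance, with probability at least $1-1/r$, its relaxation satisfies*
$$\frac{1-\varepsilon}{\ln4}\,\mathrm{OPT}\le v(LP_{S^d})\le\mathrm{OPT}.$$

## 6. Conclusion

### 6.1. Size and strength

The table compares the relaxations for fixed $\varepsilon$ and $\beta$. In the last two rows, the guarantee holds for each fixed choice of weights with probability at least $1-\beta$.

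| Relaxation | Size | Optimal value |
|---|---|---|
| $LP_{F^{++}}$ | $O(\lvert E\rvert)$ | can be as low as $v(LP_F)/(r-1)$ |
| $LP_{F+FB}$ | $O(r\lvert E\rvert)$ | at least $v(LP_F)$ |
| $LP_H$ | exponential in $r$ | at least $\mathrm{OPT}/\ln4$ |
| $LP_S$ | $O(\lvert E\rvert\log^2r)$ | at least $(1-\varepsilon)\,v(LP_{F+FB})$ |
| $LP_{S^d}$ | $O(\lvert E\rvert\log^{d+1}r)$ | at least $(1-\varepsilon)\,v(LP_H)$ |

Vicari [18] gave instances on which $v(LP_H)/v(LP_F)$ approaches $6/5$. For small $\varepsilon$, the relaxation $LP_{S^d}$ can therefore exceed the multicommodity bound by a constant factor, although it is asymptotically smaller.

### 6.2. Remarks

One draw can serve many weight functions. For a list of $k$ of them, fixed in advance, it suffices to replace $\beta$ by $\beta/k$, and the size grows only polylogarithmically in $k$. We do not claim that one draw is strong for all weights at once.

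Both proofs use the equal weights of opposite arcs to pay for the feeder flows. They do not cover directed instances with arbitrary arc weights.

Li et al. [8] recently obtained the ratio $1.288$ with a set partitioning relaxation, on instances whose terminal spanning tree has edge weights of bounded ratio. Their program has a variable for each small group of terminals, and we do not match that ratio. We also leave open how many logarithmic factors are necessary, and whether the exponent in Theorem 10 can be made independent of $\varepsilon$.
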